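# Three-Wise Independence Determines the Value of Temperature Diversity in Convex-Cost Flow Networks up to a Constant

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geo-distributed datacenters save energy by moving load from places that are hot at the moment to places that are cold. The usual evidence that such opportunities exist is that temperatures are weakly correlated in pairs. We ask what statistical evidence actually guarantees the saving. Pairs are not enough: with $J$ random sites, pairwise independent temperatures can yield only an $O(1/J^2)$ fraction of the expected saving of independent ones.

We prove that triples are enough. Consider any single-commodity flow network with convex costs, in which each site has an arbitrary convex cost that depends on a finite-valued local state. If the states are 3-wise independent, the expected saving is within an absolute constant factor of its value under full independence. The constant, which we do not optimize, is independent of the network, the costs and the marginal distributions. The lower bound extends to bounded dependence among triples. The theorem covers every latency loss charged per request. For a quadratic loss in each user's *average* latency, we show that no fixed order of independence suffices.

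## 1. INTRODUCTION

Electricity prices and cooling efficiency vary across regions, and a cloud provider can exploit both by rerouting requests [11, 12]. Xu, Feng and Li [12] optimize routing and batch capacity jointly against the outside temperature. Their proposal rests on temperatures being diverse, which they support by computing pairwise correlations among 13 locations.

This paper studies that premise. We ask how much must be known about the joint law of the sites to determine the expected saving. Two features make the question difficult.

First, a saving can require a coincidence. When moving load costs latency, a move may pay only if one site is unusually hot while another is unusually cold. Sites are then complements, and the saving is not a submodular function of the set of favorable events.

Second, moves compete for capacity. A move displaces other load along an arbitrarily long chain. Even if each link is rarely overloaded, a typical chain may contain an overloaded link, and limited independence gives no strong tail bound to rule this out.

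The closest earlier work concerns objectives without the first feature. For monotone submodular functions, full independence achieves a $1-1/e$ fraction of the value of the best coupling [2, 10]. Pairwise independence has been studied for prophet inequalities [1, 5] and contention resolution [6, 9]. It gives constant factors for several matroid classes, including transversal, laminar and regular matroids [9], but fails for general linear matroids [6]. For gammoids, the matroids of flow networks, a constant follows from their reduction to partition matroids [4]. That reduction does not address transport costs, sites of many units, or randomness at both ends of a path. We know of no earlier constant-factor bound for that setting.

We obtain the following results for single-commodity networks with convex costs and finite-valued site states.

- **Triples suffice.** Every 3-wise independent law has the same expected saving as the independent law, up to an absolute constant (Theorem 2). For piecewise linear costs, a linear program of polynomial size computes this value up to a constant.
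- **Pairs do not.** The worst-case fraction under pairwise independence is $\Theta(1/J^2)$ (Secs. 2.2 and 6.1). Pairs do suffice when sites can only gain load relative to the baseline (Theorem 3).
- **The flow structure matters.** Under the quadratic average-latency loss used in [12], which is not a flow cost, $k$-wise independence guarantees no positive fraction for any fixed $k$ (Sec. 6.2).

The core is a deterministic rerouting theorem (Sec. 4). Two paths that share an arc can swap their remainders without changing the total cost. We show that nine rounds of such swaps reduce all contention along a path to one linear test on the site states. The swaps are chosen by a fixed-point argument in the style of Scarf's lemma and of stable-matching proofs of path-linking theorems [3, 7]. The constraints of our linear program parallel the four norms in moment inequalities for U-statistics [8].

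## 2. BACKGROUND AND MOTIVATION

### 2.1 Temperature Aware Workload Management

In the model of [12], user $i$ splits its demand $D_i$ into amounts $\alpha_{ij}\ge0$ sent to datacenters $j$. Datacenter $j$ gives capacity $\beta_j\ge 0$ to batch jobs, subject to $\sum_i\alpha_{ij}+\beta_j\le C_j$. Apart from idle power, which no decision affects, the cost is

$$\sum_j c_j\Big(\sum_i\alpha_{ij}+\beta_j\Big)+\sum_j r\log\frac{C_j}{\beta_j}+\sum_iU_i(\alpha_i).\tag{1}$$

The unit price $c_j$ depends on the local temperature. Given latencies $L_{ij}$, we distinguish two losses:

- a *per-request* loss $U_i=\sum_j\alpha_{ij}u(L_{ij})$, for any function $u$;
- the *average-latency* loss $U_i=qD_i(\sum_j\alpha_{ij}L_{ij}/D_i)^2$, which is the case study of [12].

The *value of diversity* is $\min\mathbb E[\text{cost}]-\mathbb E[\min\text{cost}]$. It is what the provider gains over the best fixed plan by observing temperatures.

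### 2.2 The Pairwise Test Can Fail

Take $n\ge2$ hot-prone datacenters, $n$ cold-prone datacenters and a hub, all of capacity 1, and set $r=0$. The hub and each hot-prone datacenter have a local user of demand 1. The per-request loss is

- $0$ from a user to its own datacenter or to the hub;
- $3/2$ from the hub's user to a cold-prone datacenter;
- $3$ otherwise.

Prices are normally 10. Each of the $2n$ non-hub datacenters is *extreme* with probability $p=1/(2n)$. Its price is then 11 if it is hot-prone and 9 if it is cold-prone.

Serving everyone locally is the best fixed plan. The only profitable change moves a hot datacenter's user to the hub and the hub's user to a cold datacenter. It gains $1/2$ per unit, and the hub limits it to one unit. Under independence the value of diversity is therefore

$$\tfrac12\big(1-(1-p)^n\big)^2\ge\tfrac12(1-e^{-1/2})^2>\tfrac1{13}.$$

Now let all $2n$ datacenters be extreme with probability $p^2$. Let each be the only extreme one with probability $p-p^2$, and let none be extreme otherwise. This law is pairwise independent with the same marginals, so all its correlation coefficients are zero. Its value is $p^2/2=1/(8n^2)$, less than a $2/n^2$ fraction of the independent value.

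## 3. MODEL

### 3.1 System Model

A *network* is a finite loopless directed graph with fixed net supplies at its nodes and a distinguished root $o$. The flow on each arc lies in a compact interval and has a continuous convex cost. There are $J$ *site arcs*, all entering $o$. The cost function of site arc $j$ depends on a random state $\xi_j$ that takes finitely many values. All other data are fixed.

Fix any feasible baseline flow $f^0$, and define the *saving*

$$S(\xi)=\operatorname{cost}(f^0,\xi)-\min_f\operatorname{cost}(f,\xi).$$

The best fixed flow depends only on the marginal laws. With that flow as $f^0$, the expectation $\mathbb E S(\xi)$ is the value of diversity.

Problem (1) with a per-request loss is such a network. Users supply their demands and have arcs to datacenters. Batch load is an arc from $o$ to each datacenter, and the total load of a datacenter is its site arc. When $r>0$, we bound $\beta_j$ below by a positive number small enough to exclude neither the baseline nor an optimum of any state. The model also allows congestible wide-area links and nonlinear cooling costs.

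### 3.2 Diversity

Let $0<\theta\le1\le\kappa$. We call $\xi$ *$(\theta,\kappa)$-diverse* if the following hold.

- For any two distinct sites, the probability of each pair of states is between $\theta$ and $\kappa$ times the product of the marginals.
- For any three distinct sites, the probability of each triple of states is at most $\kappa$ times the product of the marginals.

A 3-wise independent law is $(1,1)$-diverse.

### 3.3 Transforming to a Linear Program

Uniform approximation of the costs changes $S$ arbitrarily little, so we may assume that they are piecewise linear.

Form the residual graph at $f^0$. Each linear piece above $f^0_e$ gives a forward arc whose *gain* per unit is minus its slope. Each piece below gives a backward arc whose gain is its slope. The capacity of a residual arc $e$, denoted $u_e$, is the length of its piece. For a site arc we do this separately for each state.

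By convexity, a circulation that respects the capacities and uses only arcs available in state $\xi$ has gain at most $S(\xi)$. Equality is attained by a circulation that uses each original arc in only one direction.

Residual arcs leaving $o$ are *source arcs*, and those entering $o$ are *sink arcs*. A source arc arising from site $j$ in state $a$ has *source type* $(j,a)$. All other source arcs have source type $\top$. *Sink types* are defined in the same way and are regarded as distinct from source types. Type $(j,a)$ *occurs* when $\xi_j=a$, and $\top$ always occurs. Let $p_C>0$ be the probability that type $C$ occurs. We write $A$ for source types and $B$ for sink types.

For each pair $(A,B)$ not belonging to a single site, choose a nonnegative circulation $x^{AB}$ whose source arcs have type $A$ and whose sink arcs have type $B$. Let $\mathrm{LP}$ be the maximum total gain subject to

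$$\sum_{A,B}x^{AB}_e\le u_e,\qquad \sum_Bx^{AB}_e\le p_Au_e,\qquad \sum_Ax^{AB}_e\le p_Bu_e,\qquad x^{AB}_e\le p_Ap_Bu_e.\tag{2}$$

**LEMMA 1.** *If $\xi$ is pairwise independent, then $\mathbb ES(\xi)\le\mathrm{LP}$. If $\top$ is the only source type, this holds for every joint law.*

PROOF. Decompose an optimal one-directional circulation into simple cycles. A cycle through $o$ has two occurring types, which do not belong to a single site. Assign it to that pair, and assign the other cycles to $(\top,\top)$. Let $x^{AB}$ be the expected flow assigned to $(A,B)$.

The flow on $e$ never exceeds $u_e$, and a type carries flow only when it occurs. This gives (2), since $A$ and $B$ occur together with probability $p_Ap_B$. ∎

## 4. THEORY

This section proves a rerouting theorem for flows satisfying (2). It involves neither costs nor randomness. In each lemma, the implied constants depend only on the constants in its hypotheses. We apply the lemmas a fixed number of times, so all constants end up absolute.

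### 4.1 Routes and Exchanges

A *route* is a walk from $o$ to $o$ with no other visit to $o$. It may repeat arcs, and its first and last arcs determine its two types. A *system* is a finite family of routes $F$ with weights $x_F>0$. We freely split a route into *slices*, which are copies whose weights add up to $x_F$.

A *piece* is one position on a route. It lies on an arc, and it has the weight and the types of its route.

An *exchange* takes two slices of equal weight that traverse the same arc, cuts both just before that arc, and sw��aps their remainders. A *round* performs exchanges on disjoint slices. Pieces persist through a round, although their types may change. The total weight on each arc is preserved. Reversing all arcs interchanges sources and sinks, so every construction below has a mirror image.

Each route carries a *risk function* $k_F\ge0$ on the types, initially zero. Its *size* is

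$$\|k\|=\max\Big\{\max_Ck(C),\ \sum_Cp_Ck(C)\Big\}.$$

A route created by an exchange inherits the sum of its two parents' risk functions, and we sometimes add more. All sizes will remain $O(1)$.

Given a set $\omega$ of types and a number $t\ge1$, put $k(\omega)=\sum_{C\in\omega}k(C)$. A route and its pieces are *quiet* if $k_F(\omega)\le t$. Write

$$\chi(C)=1+\mathbf 1[C\in\omega]/p_C.$$

We will repeatedly use the following bound. If $\mu(C)\le b\,p_Ck(C)$ for all $C$, where $\|k\|=O(1)$ and $k(\omega)\le t$, then

$$\sum_C\mu(C)\chi(C)\le b(\|k\|+t)=O(tb).\tag{3}$$

A set $Z$ of pieces is *tame* if there is $K=O(1)$ such that, for all $e$, $\omega$ and $t\ge1$,

$$\sum_{z\in Z\text{ on }e,\ z\text{ quiet}}x_z\,\chi(A_z)\chi(B_z)\le Kt^Ku_e.\tag{4}$$

Tameness is preserved by taking subsets, by taking a union of $O(1)$ sets, and by increasing risk functions.

### 4.2 Assumptions

**ASSUMPTION 1.** *The initial system satisfies (2), where $x^{AB}_e$ is the weight of the pieces on $e$ with types $(A,B)$.*

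All initial pieces are called *pristine*. A piece will keep this name only while both its types are unchanged, so the pristine pieces always satisfy (2). We gradually move pieces from the pristine set into a tame set. By (2), and by (4) with $\omega=\{C\}$ and $t$ a large enough constant,

$$\text{the pristine and tame pieces on }e\text{ having type }C\text{ weigh }O(p_Cu_e).\tag{5}$$

The move goes through an intermediate structure. A *source fan* $L$ consists of a set of routes, a walk called its *track*, and a number $j(F)\ge1$ for each of its routes $F$. The first $j(F)$ arcs of $F$ must be the first $j(F)$ arcs of the track. These positions are the *pieces of the fan*, and the track has length $n_L=\max_Fj(F)$. All routes of $L$ have the same source type $A(L)$.

Let $r_L(i)$ be the weight of the routes of $L$ with $j(F)\ge i$. Let $r_L(i;B)$ be the part of that weight with sink type $B$. Fans in a *family* have disjoint sets of routes. A family is *graded* if there are *budgets* $b_L\ge r_L(1)$ and a constant $K=O(1)$ such that

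$$r_L(i;B)\le Kp_B\sqrt{b_L\,r_L(i)},\tag{6}$$

$$\sum_{(L,i)\text{ on }e}b_L\le Ku_e,\qquad\sum_{(L,i)\text{ on }e,\ A(L)=A}b_L\le Kp_Au_e.\tag{7}$$

*Sink fans* are the mirror image.

Condition (6) says that the routes of a fan go to many different sinks. They may become less varied toward the end of the track, but only at a square-root rate. This rate is useful because nonnegative numbers $w_1,\dots,w_m$ with partial sums $R_1,\dots,R_m$ satisfy

$$\sum_{c:\,w_c>0}w_c/\sqrt{R_c}\le2\sqrt{R_m}.\tag{8}$$

### 4.3 Rerouting

The proof has four lemmas. The first chooses exchanges within a family of source fans.

A *contact* $c=\{(L,i),(L',i')\}$ is a pair of track positions on the same arc with $A(L)\ne A(L')$. Given a weight $w_c\ge0$, put $\phi_{L,c}=w_c/r_L(i)$. Let $\Phi_L(i)$ be the sum of $\phi_{L,c}$ over the contacts at positions at most $i$ of $L$. Let $\Phi_L(i;A)$ be the part of this sum in which the other fan has source type $A$.

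**LEMMA 2.** *For any family of source fans and any set of contacts, there are weights $w_c\ge0$ and sets $H_L$ of source types, with $\sum_{A\in H_L}p_A\le2$, such that:*

*(i) $\Phi_L(i)\le1$ and $\Phi_L(i;A)\le p_A\sqrt{\Phi_L(i)}$ for all $L,i,A$.*

*(ii) If a contact $\{(L,i),(L',i')\}$ of the set has $\Phi_L(i)<1$ and $\Phi_{L'}(i')<1$, then $A(L')\in H_L$ or $A(L)\in H_{L'}$.*

PROOF. Order the contacts of each fan by position, breaking ties arbitrarily. Consider the side $(L,i)$ of a contact $c$ whose other fan has type $A$. Let $b$ be the sum of $\phi_{L,c'}$ over earlier contacts $c'$, and let $a\le b$ be the part with other type $A$. Put

$$z=\tfrac12\Big(p_A+\sqrt{p_A^2+4(b-a)}\Big),\qquad h=\big(\min\{1,z^2\}-b\big)_+.$$

For $\phi\ge0$, the inequality $a+\phi\le p_A\sqrt{b+\phi}$ is equivalent to $b+\phi\le z^2$.

Let $T(w)_c$ be the smaller of the two values of $r_L(i)h$ on the two sides of $c$. Then $T$ is a continuous map of a compact box into itself, so it has a fixed point $w$ by Brouwer's theorem. Induction along the order shows that the inequalities in (i) hold for every initial segment of contacts.

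On the side of $c$ that attains the minimum, $\phi_{L,c}=h$. Hence either $b+h=1$, or

$$a+h=p_A\sqrt{b+h}>0.$$

In the first case $\Phi_L(i)=1$. In the second case, put $A$ in $H_L$. This proves (ii).

Finally, let $R_c$ be the partial sums of $\phi_{L,c}$ along the order. If $A\in H_L$, the displayed equality shows that $p_A$ is at most the sum of $\phi_{L,c}/\sqrt{R_c}$ over contacts with other type $A$. Summing over $A$ and using (8) gives the bound 2. ∎

These weights define a round. For each contact $c=\{(L,i),(L',i')\}$, take a fraction $\phi_{L,c}$ of every route $F\in L$ with $j(F)\ge i$, and do the same in $L'$. Each side weighs $w_c$. Pair up the slices and exchange them at the contact. By (i), the slices for different contacts can be chosen disjoint.

A fan piece at position $i$ is *transferred* if its slice is cut at a position at most $i$. Otherwise it is *retained*. Transferred pieces keep their sink type, and retained pieces keep their source type. Retained pieces exist at $(L,i)$ only if $\Phi_L(i)<1$.

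**LEMMA 3.** *Given a graded family of source fans, there is a round among their routes, with additions of size $O(1)$ to the risk functions, such that:*

*(a) The pieces of the fans become tame.*

*(b) For $F\in L$, the pieces beyond $j(F)$ keep their sink type. On the uncut slice they also keep their source type. The cut slices weigh $x_F\Phi$, where $\Phi=\Phi_L(j(F))$, and they acquire source type $A$ with weight at most $p_Ax_F\sqrt\Phi$.*

*(c) Tame pieces outside the fans remain tame.*

PROOF. Say that $(L,i)$ has *level* $s\ge0$ if

$$4^{-s-1}<r_L(i)/b_L\le4^{-s}.$$

Levels are nondecreasing along a track. Apply Lemma 2 to all contacts whose two positions have equal level, and perform the round. Part (b) follows from Lemma 2(i).

*Sinks of retained pieces.* Fix $L$. Let $\mu_s(B)$ be the weight of the retained pieces with new sink type $B$ at the first position of level $s$, or zero if there is no such position. The corresponding weight at any other position of level $s$ is no larger. Also, $\sum_B\mu_s(B)\le4^{-s}b_L$.

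By (6), uncut slices contribute at most $K2^{-s}p_Bb_L$ to $\mu_s(B)$. The other contributions come from contacts $c=\{(L,i),(L',i')\}$ of some level $s'\ge s$. Since both sides of $c$ have level $s'$, such a contact contributes

$$w_c\frac{r_{L'}(i';B)}{r_{L'}(i')}\le\phi_{L,c}4^{-s'}b_L\cdot Kp_B2^{s'+1}\le2K\phi_{L,c}2^{-s}p_Bb_L.$$

Therefore $\mu_s(B)\le3K2^{-s}p_Bb_L$.

*Risk functions.* Let $k_L$ be the sum of the indicator function of $H_L$ and the three functions

$$k'_L(A)=\frac{\Phi_L(n_L;A)}{p_A},\qquad k''_L(B)=\frac{r_L(1;B)}{p_Bb_L},\qquad k'''_L(B)=\max_s\frac{2^s\mu_s(B)}{p_Bb_L}.$$

Each has size $O(1)$. For the last one, its values are at most $3K$, and $\sum_Bp_Bk'''_L(B)\le\sum_s2^{-s}\le 2$. Add $k_L$ to every new route that contains a piece of $L$. A route receives at most two such additions.

*Transferred pieces.* Those at $(L,i)$ with types $(A,B)$ weigh

$$\Phi_L(i;A)\,r_L(i;B)\le p_Ak'_L(A)\cdot b_Lp_Bk''_L(B).$$

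If any of them is quiet, then $k_L(\omega)\le t$. Applying (3) twice, they contribute $O(t^2b_L)$ to (4). By (7), the total on $e$ is $O(t^2u_e)$.

*Retained pieces.* By (3), the quiet ones at a position $(L,i)$ of level $s$ contribute at most

$$O(t\,2^{-s}b_L)\,\chi(A(L)).$$

The term 1 in $\chi(A(L))$ gives a total of $O(tu_e)$, by (7).

For the other term, fix $e$ and $s$. Suppose that $m$ source types in $\omega$ have a quiet retained piece on $e$ at level $s$, and choose one such piece for each type. By Lemma 2(ii), for any two of them, one type lies in the set $H_L$ of the other. A quiet piece has $|H_L\cap\omega|\le t$. Thus $\binom m2\le mt$, which gives $m\le2t+1$.

By (7), each of these types contributes $O(t\,2^{-s}u_e)$. Summing over the types and then over $s$ gives $O(t^2u_e)$. This proves (a).

*Other tame pieces.* Consider a tame piece beyond $j(F)$ on $F\in L$, with sink type $B$. If one of its cut slices is quiet, then the old route $F$ is quiet and $k'_L(\omega)\le t$. By (3), the cut slices together contribute $O(t)\,x_F\chi(B)$. This is at most $O(t)$ times the old contribution of the piece. The uncut slice contributes no more than before, which proves (c). ∎

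Lemma 3 may change the source type of pristine pieces. The next lemma repairs this.

**LEMMA 4.** *Suppose that every piece outside a graded family of source fans is pristine or tame. After two rounds, with additions of size $O(1)$ to the risk functions, every piece is pristine or tame.*

PROOF. Apply Lemma 3. For each old route $F$ in a fan, consider the pieces beyond $j(F)$ on its cut slices. They form a sink fan, and we give it budget $x_F$.

This family is graded. The mirror of (6) is Lemma 3(b). The mirror of (7) follows from (5) and the bound $u_e$ on the total weight, both applied before the round.

All other pieces on the routes of these sink fans belonged to the source fans, so they are now tame. Apply the mirror of Lemma 3 to the sink fans. Its parts (a) and (c) make every piece on those routes tame. On the remaining routes, the pieces outside the source fans have unchanged types. ∎

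Call two pieces *separated* if one of their routes has risk at least 1 on a type that belongs to the other route but not to itself. Separation of pristine pieces persists as long as they remain pristine.

**LEMMA 5.** *Under Assumption 1, nine rounds produce a system with risk functions of size $O(1)$ in which every piece is pristine or tame. Moreover, any two pristine pieces on the same arc with different pairs of types are separated.*

PROOF. There are three stages of three rounds each.

**Stage 1: equal sink types.** Regard each route $F$ as a source fan on its own, with $j(F)$ equal to its length. Apply Lemma 2 to the contacts between pristine pieces that have equal sink types. Perform the round, and add the indicator of $H_F$ to every route containing a retained piece of $F$.

Retained pieces keep both types, because exchanged slices have equal sink types. They therefore remain pristine or tame. By Lemma 2(ii), any two retained pristine pieces on one arc with equal sink types and different source types are separated.

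The transferred pieces of $F$ form a sink fan, to which we give budget $x_F$. At position $i$ of $F$ they weigh $x_F\Phi_F(i)$, of which $x_F\Phi_F(i;A)$ has source type $A$. By Lemma 2(i) and (5), this family is graded. Apply the mirror of Lemma 4.

**Stage 2: equal source types.** Apply the mirror of Stage 1.

**Stage 3: both types different.** Consider the pairs $c$ of pristine pieces that lie on one arc and differ in both types. Given weights $w_c\ge0$, let $W_F$ be the total weight of the pairs involving route $F$. Write $W_F^{\ge i}$ and $W_F^{\le i}$ for the parts at positions at least $i$ and at most $i$ of $F$. An argument $A$ or $B$ further restricts the type of the other route.

Choose $w$ to maximize $\sum_cw_c$ over the compact set defined by

$$W_F\le x_F,\qquad W_F^{\ge i}(B)\le p_B\sqrt{x_FW_F^{\ge i}},\qquad W_F^{\le i}(A)\le p_A\sqrt{x_FW_F^{\le i}}.\tag{9}$$

Let $H_F$ contain each type for which a square-root constraint of $F$ is tight with a positive right side. As in Lemma 2, applying (8) from each end of $F$ gives $\sum_{C\in H_F}p_C\le4$.

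Suppose that $c$ joins routes $F,F'$ with $W_F<x_F$ and $W_{F'}<x_{F'}$. Then $H_F$ contains a type of $F'$, or $H_{F'}$ contains a type of $F$. Otherwise we could increase $w_c$ by a small $\varepsilon$. Indeed, each constraint whose left side would grow is either strict or reads $0\le0$, and in the latter case $\varepsilon\le p_C\sqrt{x\varepsilon}$ for small $\varepsilon$.

Exchange slices of weight $w_c$ at every pair $c$. Add the indicator of $H_F$ to the uncut slice of $F$. The pristine pieces on uncut slices are now separated as required.

The parts of $F$ before its cuts form a source fan, and the parts after its cuts form a sink fan. Give both the budget $x_F$. By (9) and (5), both families are graded. Together they contain every piece on a cut slice.

Apply Lemma 3 to the source fans. By part (b), the sink fans keep their weights $r_L(i)$. At each position, the weight with source type $A$ grows by at most

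$$p_Ar_L(i)\le p_A\sqrt{b_Lr_L(i)}.$$

The sink fans therefore remain graded. Apply the mirror of Lemma 3 to them. Its parts (a) and (c) make all pieces on these routes tame.

In each of the nine rounds, the largest size of a risk function at most doubles and then grows by $O(1)$. ∎

We can now state the rerouting theorem.

**THEOREM 1.** *There is an absolute constant $K\ge1$ with the following property. Any system satisfying Assumption 1 can be transformed, preserving the weight on every arc, into a system with risk functions of size at most $K$ such that the following holds for every $\omega$ and $t\ge1$. If each quiet route $F$ with both types $A,B\in\omega$ carries flow $x_F/(p_Ap_B)$, then every arc $e$ carries at most $Kt^Ku_e$.*

PROOF. Take the system of Lemma 5. Its tame pieces satisfy the bound by (4).

For the pristine pieces, fix $e$. Form the bipartite graph whose edges are the pairs $(A,B)$ of types in $\omega$ that have a quiet pristine piece on $e$. Choose one such piece for each edge.

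Consider a star or a matching with $m$ edges. Any two of its pieces are separated. A quiet piece has risk at least 1 on at most $t$ types in $\omega$. Each such type, if it is not one of the piece's own, belongs to at most one other edge of the star or matching. Hence $\binom m2\le mt$, so $m\le2t+1$.

The endpoints of a maximal matching cover all edges, so the graph has at most $2(2t+1)^2$ edges. By the last inequality in (2), each edge accounts for flow at most $u_e$. ∎

## 5. A ROUTING POLICY

We now turn Theorem 1 into a policy for a $(\theta,\kappa)$-diverse law. Let $t=6K$, $M=Kt^K$ and $\eta=\theta/\kappa$. Steps 1–3 use only the marginal laws.

1. **Planning.** Solve the linear program and decompose its circulations into simple cycles. Let $G_0$ be the total gain of the cycles that avoid $o$. Set these aside, and discard the routes of negative gain.

2. **Splitting.** Divide the sites into two groups. Keep only the source types of the first group, the sink types of the second, and the two types $\top$. Keep the routes whose types are both kept. A uniformly random division keeps each route with probability at least $1/4$, so some division keeps gain $G\ge(\mathrm{LP}-G_0)/4$.

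3. **Rerouting.** Apply Theorem 1. The total gain is still $G$, because gains are additive over arcs.

4. **Operation.** Observe $\xi$. Put each occurring kept type in $\omega$ independently with probability $\eta$. Send $x_F/(Mp_Ap_B)$ along every quiet route $F$ that has positive gain and both types $A,B$ in $\omega$.

By Theorem 1, Step 4 produces a feasible circulation. It remains to bound its expected gain.

Fix a route with types $A,B$. Diversity gives

$$\Pr[A,B\in\omega]\ge\eta^2\theta\,p_Ap_B.$$

After Step 2, distinct types of one site never occur together. So for every other kept type $C$,

$$\Pr[C\in\omega\mid A,B\in\omega]\le\eta(\kappa/\theta)p_C=p_C.$$

This is the only place where triples are used. It follows that

$$\mathbb E[k_F(\omega)\mid A,B\in\omega]\le2K+K=t/2.$$

By Markov's inequality, $F$ is quiet with conditional probability at least $1/2$. Omitting routes of negative gain only helps, so

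$$\mathbb ES(\xi)\ge\frac{\eta^2\theta}{2M}\,G.$$

The cycles set aside in Step 1 form a circulation that is feasible in every state. Hence $G_0\le\mathbb ES(\xi)$, and

$$\mathrm{LP}\le G_0+4G\le9M\kappa^2\theta^{-3}\,\mathbb ES(\xi).\tag{10}$$

Combining (10) with Lemma 1 proves our main result, with $c=1/(9M)$.

**THEOREM 2.** *There is an absolute constant $c>0$ such that the following holds for every network of Sec. 3.1 and every baseline. If $\xi$ is $(\theta,\kappa)$-diverse and $\xi'$ is pairwise independent with the same marginals, then*

$$\mathbb ES(\xi)\ge c\,\theta^3\kappa^{-2}\,\mathbb ES(\xi').$$

*In particular, if $\xi$ is 3-wise independent and $\xi^{\rm ind}$ is fully independent with the same marginals, then*

$$c\,\mathbb ES(\xi^{\rm ind})\le\mathbb ES(\xi)\le c^{-1}\,\mathbb ES(\xi^{\rm ind}).$$

*For piecewise linear costs and 3-wise independent $\xi$, we also have $c\,\mathrm{LP}\le\mathbb ES(\xi)\le\mathrm{LP}$.*

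Sometimes the sites offer only optional capacity that the baseline does not use. A move then has just one random end, and pairs are enough.

**THEOREM 3.** *Suppose that, in a network of Sec. 3.1, the baseline is at the lower end of the interval of every site arc. If $\xi$ is pairwise independent, then $\mathbb ES(\xi)\ge c\,\mathbb ES(\xi')$ for every joint law $\xi'$ with the same marginals.*

PROOF. The only source type is $\top$, so Lemma 1 applies to $\xi'$. In the derivation of (10), we always have $A=\top$. The probability bounds then involve at most two sites, and hold with $\theta=\kappa=1$. ∎

## 6. EVALUATION

We test the hypotheses of Theorem 2 analytically.

### 6.1 Pairwise Independence

Sec. 2.2 shows that pairwise independence can leave only an $O(1/J^2)$ fraction of the saving. This order is exact.

For $J\ge2$, let $S_{jk}$ be the best saving that changes no site arc other than $j$ and $k$. It depends only on $(\xi_j,\xi_k)$ and is at most $S$. Every simple cycle uses at most two site arcs, so $S\le\sum_{j<k}S_{jk}$. For pairwise independent $\xi$, this gives

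$$\mathbb ES(\xi)\ge\max_{j<k}\mathbb ES_{jk}(\xi^{\rm ind})\ge\mathbb ES(\xi^{\rm ind})\Big/\binom J2.$$

### 6.2 Average-Latency Loss

A loss in average latency can tie many sites into one rigid move. No bounded order of independence then controls the saving.

**THEOREM 4.** *For every $k\ge1$ and $\delta>0$, there is an instance of (1) with the quadratic average-latency loss and a $k$-wise independent law of prices whose value of diversity is less than $\delta$ times that of the independent law with the same marginals.*

PROOF. Let $m=k+1$, $q=1$ and $r=0$. There are $m$ users of demand 1. The datacenters are $N_1,\dots,N_m$ and $H_0,\dots,H_m$, each of capacity 1. User $i$ has latencies $0,1,2$ to $N_i,H_{i-1},H_i$, respectively, and latency $m+3$ to all other datacenters. Put

$$\pi(H_i)=2(m-i)+2,\qquad\pi(N_i)=2(m-i)+6.$$

Prices equal $\pi$, except at $H_1,\dots,H_{m-1}$, where they equal $\pi-1$.

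Let $\ell_i$ be the average latency of user $i$, and let $W(H_i)$ be the load of $H_i$. Up to an additive constant, the cost is

$$\sum_i(\ell_i-1)^2+\sum_{i,j}\alpha_{ij}\big(2L_{ij}+\pi(j)-\pi(N_i)\big)+\sum_{i=1}^{m-1}\big(1-W(H_i)\big).$$

All terms are nonnegative. The coefficient of $\alpha_{ij}$ vanishes exactly at the three nearby datacenters of user $i$.

The first two sums vanish exactly when each user $i$ sends amounts $z_i,\,1-2z_i,\,z_i$ to $N_i,H_{i-1},H_i$. The third then vanishes exactly when $z_{i+1}=z_i/2$ for all $i<m$. The optimal routings therefore form the segment

$$z_i=2^{1-i}z,\qquad 0\le z\le\tfrac12.$$

Now add $\varepsilon2^{i-1}\big(X_i-\frac1{2m}\big)$ to the price of $N_i$, where each $X_i$ is a fair bit. On the segment, this adds $\varepsilon z(\sum_iX_i-\frac12)$ to the cost.

For continuous functions $g,h$ on a compact set, as $\varepsilon\downarrow0$,

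$$\min(g+\varepsilon h)=\min g+\varepsilon\min_{\arg\min g}h+o(\varepsilon).$$

Apply this to each realization and to the mean prices. The value of diversity is

$$\tfrac\varepsilon4\Pr[X_1=\dots=X_m=0]+o(\varepsilon).$$

The probability is $2^{-m}$ for independent bits. It is zero for the uniform law on vectors of odd parity, which is $k$-wise independent. Taking $\varepsilon$ small finishes the proof. ∎

Both counterexamples persist with batch workloads when $r>0$ is small enough. Spreading demand evenly leaves spare capacity at every datacenter. Mixing a little of that routing into an optimum shows that all optimal costs converge to their $r=0$ values as $r\downarrow0$.

The examples do not contradict the savings reported in [12], which were computed from actual temperature traces. They show that such savings cannot be inferred from pairwise correlations alone.

## 7. CONCLUSION

We have identified the order of independence that fixes the value of temperature diversity up to a constant. In single-commodity networks with convex costs and finite-valued site states, it is three, and it drops to two when sites can only gain load. Under a quadratic loss in average latency, no fixed order is enough.

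Our constant is very small, so the result is a structural guarantee and not a numerical forecast. Finding the best constant remains open.

## 8. REFERENCES

[1] ABDALLAH, S., AND WAJC, D. Price of ignorance in pairwise-independent prophet inequalities. arXiv:2612.01408 (2026).

[2] AGRAWAL, S., DING, Y., SABERI, A., AND YE, Y. Price of correlations in stochastic optimization. *Operations Research 60* (2012).

[3] AHARONI, R., AND FLEINER, T. On a lemma of Scarf. *J. Combin. Theory Ser. B 87* (2003).

[4] BÉRCZI, K., SCHWARCZ, T., AND YAMAGUCHI, Y. List coloring of two matroids through reduction to partition matroids. *SIAM J. Discrete Math. 35* (2021).

[5] CARAGIANNIS, I., GRAVIN, N., LU, P., AND WANG, Z. Relaxing the independence assumption in sequential posted pricing, prophet inequality, and random bipartite matching. In *Proc. WINE* (2021).

[6] DUGHMI, S., KALAYCI, Y. H., AND PATEL, N. Limitations of stochastic selection problems with pairwise independent priors. In *Proc. ACM STOC* (2024).

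[7] FLEINER, T. A fixed-point approach to stable matchings and some applications. *Math. Oper. Res. 28* (2003).

[8] GINÉ, E., LATAŁA, R., AND ZINN, J. Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II* (2000).

[9] GUPTA, A., HU, J., KEHNE, G., AND LEVIN, R. Pairwise-independent contention resolution. In *Proc. IPCO* (2024).

[10] HUSIĆ, E., KOH, Z. K., LOHO, G., AND VÉGH, L. A. On the correlation gap of matroids. arXiv:2209.09896 (2022).

[11] QURESHI, A., WEBER, R., BALAKRISHNAN, H., GUTTAG, J., AND MAGGS, B. Cutting the electric bill for Internet-scale systems. In *Proc. ACM SIGCOMM* (2009).

[12] XU, H., FENG, C., AND LI, B. Temperature aware workload management in geo-distributed datacenters. In *Proc. USENIX ICAC* (2013).
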